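# STOCHASTIC APPROXIMATION FOR FUNCTIONALS WITH STEEP QUANTILE CURVES

Claude

*Autonomous unpublished manuscript*

Let $\phi$ be a monotone location functional, and let $\{F_x\}$ be a family of distributions whose quantile curves have slopes between $m\ge 0$ and $M<\infty$. Hanson and Russo proved that their $\phi$-process, with projection slope $R$, converges almost surely to the solution of $\phi(F_x)=\alpha$, assumed unique, when $M<2R$. We assume finite means and take $\phi$ to be Lipschitz in the $L^1$ Wasserstein distance. Then $2R$ can be replaced by $(3+\sqrt5)R/2$ if $m>0$. Any finite $M$ is allowed if $m\ge R$, if the errors are i.i.d., or if $\phi$ is quasi-convex or quasi-concave under mixing. The same holds for functionals of central quantiles, provided the process is truncated to a compact interval and the densities are positive and jointly continuous. Examples show that some regularity is needed, that $M$ cannot be arbitrary in general, and that the constant in $m\ge R$ is best possible.

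AMS subject classification. 62L20

Key words and phrases. Stochastic approximation, location parameter, slope condition.

## 1. Introduction.

Suppose an experimenter may choose any real $x$ and draw an observation with distribution $F_x$. A functional $\phi$ and a level $\alpha$ are given, and the problem is to solve $\theta(x)=\alpha$, where $\theta(x)=\phi(F_x)$. Hanson and Russo (1986) proposed the following procedure, the $\phi$-process. Fix $R>0$.

(1.1) The integer $n_0\ge1$ and the points $x_1,\dots,x_{n_0}$ are arbitrary and may be random. For every $k$, the conditional distribution of $y_k$ given $x_1,\dots,x_k,y_1,\dots,y_{k-1}$ is $F_{x_k}$.

(1.2) For $n\ge n_0$,
$$x_{n+1}=x_n-\big[\phi(\{y_k-R(x_k-x_n):1\le k\le n\})-\alpha\big]/R,$$
where $\phi$ of a list of numbers means $\phi$ of their empirical distribution.

Put $Q(x,u)=F_x^{-1}(u)=\min\{t:F_x(t)\ge u\}$. The functions $Q(\cdot,u)$ are the quantile curves. We assume that, for some $0\le m\le M<\infty$,
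$$m(x'-x)\le Q(x',u)-Q(x,u)\le M(x'-x)\quad\text{for }x\le x',\ 0<u<1.\tag{1.3}$$

Theorem 3.1 of Hanson and Russo (1986) gives almost sure convergence if the root is unique, $\phi$ is a monotone location functional with a strong consistency property, and $M<2R$. Their other two theorems bound slopes by the same constant. In their Section 5 they express the belief that the slope conditions are not necessary, though something must replace them.

Two special cases support that belief. For the mean, (1.2) is the process of Robbins and Monro (1951), and the theorem of Blum (1954) allows any linear growth of $\theta$. Without noise this process is the mean value iteration of Mann (1953), which converges for every continuous self-map of a compact interval (Franks and Marzec (1971)). A single quantile is treated in Hanson and Russo (1981). We claim nothing new for the mean or for a single quantile.

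Later work on risk functionals and decision-dependent distributions, such as Dunkel and Weber (2010), Cutler, Díaz and Drusvyatskiy (2022) and Jiang, Heidergott, Hu and Peng (2025), concerns other recursions. We know of no earlier result that passes the bound $2R$ for a general class of $\phi$'s.

In Section 2 we prove convergence beyond this bound for Lipschitz functionals, under any one of three conditions. The first raises the constant $2$ to $2.618\ldots$ when $m>0$, and the other two allow any finite $M$. The Lipschitz assumption is not made by Hanson and Russo, but Example 2.2 shows that their constant cannot be raised under their assumptions alone. Section 3 treats functionals of central quantiles on a compact design interval. Section 4 shows that the process can fail to converge for a Lipschitz functional with $m$ just below $R$. Open questions are listed in Section 5.

## 2. The Lipschitz case.

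We write $\phi(X)$ for $\phi$ of the distribution of $X$, and $y_x$ for a random variable with distribution $F_x$. The letter $U$ denotes a uniform variable on $(0,1)$, independent of the other variables present. In this section $\phi$ is defined on all distributions with finite mean, and each $F_x$ has a finite mean. We assume that

(2.1) $\theta(x)=\alpha$ has exactly one solution $x_\phi$;

(2.2) $\phi(X)\ge\phi(Y)+c$ whenever $c$ is real and $X$ is stochastically at least $Y+c$; and

(2.3) there is a constant $C_\phi$ such that $|\phi(X)-\phi(Y)|\le C_\phi E|X-Y|$ for all integrable $X$ and $Y$.

The first two assumptions are those of Hanson and Russo, and (2.3) takes the place of their consistency assumption. By (2.2), $\phi(X+c)=\phi(X)+c$. Hence $C_\phi\ge1$, and under (1.3) the function $\theta$ is continuous and nondecreasing.

**THEOREM 2.1.** Assume (1.3), (2.1), (2.2), (2.3), and at least one of the following:

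(2.4a) $m>0$ and $M<\frac12(3+\sqrt5)R$;

(2.4b) for every $x$ and $x'$, one of $y_x-Rx$ and $y_{x'}-Rx'$ is stochastically at least the other;

(2.4c) $\phi$ or $-\phi$ is quasi-convex under mixing. (For $\phi$ this means $\phi(\lambda F+(1-\lambda)G)\le\max\{\phi(F),\phi(G)\}$ for all $F$, $G$ and $0<\lambda<1$.)

Then the $\phi$-process satisfies $x_n\to x_\phi$ a.s.

**COROLLARY TO THEOREM 2.1.** Assume (1.3) and (2.1) through (2.3). Then $x_n\to x_\phi$ a.s.

i) for every $R\le m$;

ii) for every $R>0$, if the errors are i.i.d., that is, if the distribution of $y_x-\theta(x)$ does not depend on $x$;

iii) for every $R>0$, if $M<\frac12(3+\sqrt5)m$.

**Example 2.1.** Let $\phi(F)=\int_0^1F^{-1}(u)j(u)\,du$, where $j$ is a bounded probability density. Then (2.2) and (2.3) hold, and they persist under finite maxima and minima. So the corollary applies to trimmed means and to maxima and minima of them.

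If $j$ is monotone, then $\phi$ is concave or convex under mixing, so (2.4c) holds. Suppose, for instance, that one seeks the dose at which the average response of the most sensitive 5% of patients equals $\alpha$. Under (1.3) and (2.1), the $\phi$-process finds this dose for every choice of $R$.

**Example 2.2.** Let $\phi(F)=F^{-1}(1/2)$, let $F_x$ be the point mass at $2Rx$, and take $\alpha=0$ and $n_0=x_1=1$. Then $x_{n+1}=-\phi(\{x_1,\dots,x_n\})$, so $|x_n|=1$ for all $n$, whereas $x_\phi=0$.

Here $m=M=2R$. Every hypothesis of Hanson and Russo's Theorem 3.1 holds except the strict inequality $M<2R$. Moreover (2.4a), (2.4b) and (2.4c) all hold, so (2.3) cannot be deleted from Theorem 2.1.

To prepare for the proofs, we change origin and scale so that $R=1$ and $\alpha=x_\phi=0$. Following Hanson and Russo, we write $y_k=Q(x_k,u_k)$, where $u_k$ is uniform and independent of $x_1,\dots,x_k,u_1,\dots,u_{k-1}$. Define
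$$g(x,u)=x-Q(x,u),\qquad z_k=g(x_k,u_k),\qquad \psi(Z)=-\phi(-Z).$$
Then $\psi$ satisfies (2.2) and (2.3), and (1.2) becomes
$$x_{n+1}=\psi(\{z_k:1\le k\le n\}).\tag{2.5}$$
Comparing $Z$ with $\max\{Z,Z'+c\}$ gives
$$\psi(Z)\le\psi(Z')+c+C_\phi E(Z-Z'-c)^+ .\tag{2.6}$$
Let $\beta=\max\{0,1-m\}$, $\kappa=\max\{1,M-1\}$ and $\omega(d)=\max\{\beta d,-\kappa d\}$. By (1.3),
$$g(x',u)-g(x,u)\le\omega(x'-x)\le\kappa|x'-x|\quad\text{for all }x,x',u.\tag{2.7}$$

For bounded $X$ with distribution $\nu$, put $\Psi(\nu)=\Psi(X)=\psi(g(X,U))$. At a point mass, $\Psi(\delta_x)=x-\theta(x)$. With $C=\kappa C_\phi$ we have
$$|\Psi(X')-\Psi(X)|\le C\,E|X'-X|,\tag{2.8}$$
$$\Psi(X')-\Psi(X)\le\operatorname{ess\,sup}\,\omega(X'-X).\tag{2.9}$$

Call a functional $\Psi$ of the distributions on a compact interval *admissible* if it satisfies (2.8) and (2.9), for some $C\ge1$ and $0\le\beta\le1\le\kappa$, together with one of the following:

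(2.10a) $\beta<1$ and $\kappa(\kappa-1)<1$;

(2.10b) there is a continuous $\chi$ such that $\Psi(X)\le\Psi(X')$ whenever $\chi(X)\le\chi(X')$ a.s.;

(2.10c) $\Psi$ or $-\Psi$ is quasi-convex under mixing.

Clearly (2.4a) implies (2.10a), and (2.4c) implies (2.10c). Under (2.4b), the difference $g(x,u)-g(x',u)$ does not change sign as $u$ varies. So with $\chi(x)=E[g(x,U)-g(0,U)]$, which is $\kappa$-Lipschitz, (2.6) gives
$$\Psi(X)-\Psi(X')\le C_\phi E[\chi(X)-\chi(X')]^+.\tag{2.11}$$
This implies (2.10b).

We need three lemmas. The passage to a limit equation follows the idea of Ljung (1977), and the rescaling of a possibly unbounded path follows that of Borkar and Meyn (2000). The main step is Lemma 2.2.

**LEMMA 2.1.** Let $C\ge1$ and $0<r<T$, and let $\zeta\ge0$ be bounded and measurable on $(0,T]$. Suppose
$$\zeta(t)\le c+\frac Ct\int_0^t(\zeta(s)-c)^+ds\quad\text{for all }c\ge0\text{ and }r<t\le T.\tag{2.12}$$
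Then $\zeta(t)\le 6C^2r^{-1}\int_0^r\zeta(s)\,ds$ for $r<t\le T$.

**LEMMA 2.2.** Let $\Psi$ be admissible on $J$, and let $\xi:(0,1]\to J$ be continuous. Let $\nu_t$ be the distribution of $\xi(tU)$. If $\xi(t)=\Psi(\nu_t)$ for all $t$, then $\xi$ is constant.

**LEMMA 2.3.** Let $s_n=\max\{1,|x_1|,\dots,|x_n|\}$. Under (1.3), (2.2) and (2.3), the process (2.5) satisfies
$$x_{n+1}=\Psi(\{x_1,\dots,x_n\})+o(s_n)\quad\text{a.s.}$$

*Proof of Lemma 2.1.* Put $I=\int_0^r\zeta$ and $r_i=r(1+\frac1{2C})^i$. Let $S_0=0$, and for $i\ge1$ let $S_i$ be the supremum of $\zeta$ on $(r,\min\{r_i,T\}]$. For $r_i<t\le\min\{r_{i+1},T\}$, (2.12) with $c=S_i$ gives
$$\zeta(t)\le S_i+CI/r_i+\tfrac12(S_{i+1}-S_i).$$
Hence $S_{i+1}-S_i\le2CI/r_i$. These bounds sum to $2C(2C+1)I/r\le6C^2I/r$. ∎

*Proof of Lemma 2.2.* Let $l=\inf\xi$ and $L=\sup\xi$, and suppose $W=L-l>0$. Put $h(c)=\Psi(\delta_c)$. By (2.9), $c-h(c)$ is nondecreasing. The hypotheses are preserved by the reflection that replaces $\xi$ by $-\xi$ and $\Psi(X)$ by $-\Psi(-X)$.

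For $t<t'$ we have $t'\nu_{t'}=t\nu_t+\int_t^{t'}\delta_{\xi(s)}ds$. Thus (2.8) shows that $\xi$ is locally Lipschitz and that, for $c\in J$,
$$\Big|\xi(t')-\Psi\Big(\frac t{t'}\nu_t+\Big(1-\frac t{t'}\Big)\delta_c\Big)\Big|\le\frac C{t'}\int_t^{t'}|\xi(s)-c|\,ds.\tag{2.13}$$

We first show that the following two statements cannot both hold:
$$h(l)=l,\qquad \liminf_{r\to0}\frac1r\int_0^r(\xi(s)-l)\,ds=0.\tag{2.14}$$
If $h(l)=l$, $l\le X\le L$ and $c\ge0$, then (2.8) and (2.9) give
$$\Psi(X)\le\Psi(\min\{X,l+c\})+CE(X-l-c)^+\le l+c+CE(X-l-c)^+.$$
So Lemma 2.1 applies to $\zeta=\xi-l$ for every $r$. The second statement in (2.14) then forces $\xi\equiv l$, contrary to $W>0$.

*Case (2.10a).* Let $q_t$ be the quantile function of $\nu_t$, and let
$$D=\sup\{q_{t'}(u)-q_t(u):\ t,t'\in(0,1],\ 0<u<1\}.$$
Applying (2.9) to $q_t(U)$ and $q_{t'}(U)$, we get, for all $t$ and $t'$,
$$\xi(t')-\xi(t)\le\max\Big\{\beta D,\ \kappa\sup_u[q_t(u)-q_{t'}(u)]\Big\}.\tag{2.15}$$
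In particular $W\le\kappa D$, so $D>0$.

Fix $d$ with $\beta D<d<D$. Choose $p$, $t_0$ and $t_0'$ so that $a=q_{t_0}(p)$ and $b=q_{t_0'}(p)$ satisfy $b-a>d$. Then $\nu_{t_0}(-\infty,a]\ge p$ and $\nu_{t_0'}[b,\infty)\ge1-p$.

Let $t$ be the largest $s\le t_0$ with $\xi(s)\le a$, and let $t'$ be the largest $s\le t_0'$ with $\xi(s)\ge b$. Going back to these times cannot decrease the two proportions, so
$$\nu_t(-\infty,a]\ge p,\qquad\nu_{t'}[b,\infty)\ge1-p.$$
Hence $q_t(u)\le a$ for $u\le p$, and $q_{t'}(u)\ge b$ for $u>p$. For every $u$, therefore,
$$q_t(u)-q_{t'}(u)\le\max\{a-l,\ L-b\}\le W-d.$$
Since $\xi(t')-\xi(t)>d>\beta D$, (2.15) gives $d\le\kappa(W-d)$. Letting $d\uparrow D$, we obtain the contradiction
$$D\le\kappa(W-D)\le\kappa(\kappa-1)D<D.$$

*Case (2.10b).* Let $c^+$ maximize and $c^-$ minimize $\chi$ on $[l,L]$. Mixing $\nu_t$ with $\delta_{c^+}$ does not decrease $\Psi$, and mixing it with $\delta_{c^-}$ does not increase $\Psi$. Hence $h(c^+)\ge L$ and $h(c^-)\le l$. By (2.13), for almost all $t$,
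$$-C|\xi(t)-c^+|\le t\xi'(t)\le C|\xi(t)-c^-|.\tag{2.16}$$

Suppose first that $c^+<c^-$. If $c^+=l$, then $t^C(\xi(t)-l)$ is nondecreasing by (2.16). For $\lambda>1$ it follows that
$$|\xi(t)-h(l)|\le\frac Ct\int_0^t(\xi(s)-l)\,ds\le C\big[W/\lambda+\lambda^C(\xi(t)-l)\big].$$
Let $\xi(t)\to l$ along a sequence of $t$'s, and then let $\lambda\to\infty$. This gives $h(l)=l$, contrary to $h(c^+)\ge L$.

Thus $\xi(t_0)<c^+$ for some $t_0$. By (2.16), $t^{-C}(c^+-\xi(t))^+$ is nonincreasing, so $\xi<c^+$ on $(0,t_0]$. By reflection, $\xi>c^-$ near $0$. This contradicts $c^+<c^-$.

Suppose next that $c^-\le c^+$. We have
$$c^+-h(c^+)\le c^+-L\le0\le c^--l\le c^--h(c^-).$$
Since $c-h(c)$ is nondecreasing, equality holds throughout. So $c^-=l$, $c^+=L$, and $h(c)=c$ on $[l,L]$. By (2.10b), $\chi$ must then be strictly increasing on $[l,L]$. For $X$ and $c$ in $[l,L]$ we therefore have
$$\Psi(X)\ge\Psi(\max\{X,c\})-CE(c-X)^+\ge c-CE(c-X)^+.$$
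With $l_r=\inf_{(0,r]}\xi$, this shows that $\zeta=(l_r-\xi)^+$ satisfies (2.12). It vanishes on $(0,r]$, so Lemma 2.1 gives $l_r=l$ for every $r$.

Hence there are $t_j\to0$ with $\xi(t_j)\to l$. By (2.16), $t^{-C}(\xi(t)-l)$ is nonincreasing. For fixed $\lambda>1$ and large $j$, the average of $\xi-l$ over $(0,\lambda t_j]$ is thus at most $W/\lambda+\lambda^C(\xi(t_j)-l)$. So (2.14) holds, which is impossible.

*Case (2.10c).* By reflection we may take $\Psi$ to be quasi-concave. Choose $a\in(l,L)$ with $\kappa(a-l)\le L-a$. By (2.9), $\xi(t)\le h(a)+L-a$ for all $t$. So $h(a)\ge a$, and consequently $h(c)\ge c$ for $l\le c\le a$.

If $\xi(t)\le a$, quasi-concavity shows that $\Psi$ is at least $\xi(t)$ at every mixture of $\nu_t$ and $\delta_{\xi(t)}$. Then (2.13) with $c=\xi(t)$ gives $\xi'(t)\ge0$, provided the derivative exists. Hence $\min\{\xi,a\}$ is nondecreasing, and $\xi(t)\to l$ as $t\to0$. By (2.8), $h(l)=l$. Again (2.14) holds, which is impossible. ∎

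*Proof of Lemma 2.3.* Let $K_x$ be the distribution function of $g(x,U)$, and put
$$\Delta_n(z)=\frac1n\sum_{k=1}^n\big[I\{z_k\le z\}-K_{x_k}(z)\big].$$
Applying (2.3) to the quantile coupling, we have for $n\ge n_0$
$$|x_{n+1}-\Psi(\{x_1,\dots,x_n\})|\le C_\phi\int|\Delta_n(z)|\,dz.\tag{2.17}$$

The summands in $\Delta_n(z)$ are martingale differences bounded by $1$. The inequality of Azuma (1967) gives $P\{|\Delta_n(z)|>t\}\le2e^{-nt^2/2}$, so
$$E\big(|\Delta_n(z)|-n^{-1/4}\big)^+\le2e^{-\sqrt n/2}.\tag{2.18}$$
Average (2.18) over $|z|\le2^j$, and sum over $0\le j\le n^2$ and $n\ge1$. The sum is finite, so
$$\max_{0\le j\le n^2}2^{-j}\int_{|z|\le2^j}|\Delta_n(z)|\,dz\to0\quad\text{a.s.}\tag{2.19}$$

The variables $z_k^0=g(0,u_k)$ are i.i.d. and integrable, and $|z_k-z_k^0|\le\kappa|x_k|$. By (2.2), (2.3) and the strong law, $s_{n+1}\le\kappa s_n+O(1)$. Thus $\log s_n=O(n)$ a.s.

Fix a positive integer $a$, and let $j$ be the least integer with $2^j\ge\kappa s_n+a$. Then $2^j\le2(\kappa+a)s_n$, and $j\le n^2$ for large $n$. Also,
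$$\int_{|z|>2^j}|\Delta_n(z)|\,dz\le\frac1n\sum_{k=1}^n(|z_k^0|-a)^++E(|z_1^0|-a)^+.$$
With (2.19) this gives $\limsup s_n^{-1}\int|\Delta_n|\le2E(|z_1^0|-a)^+$ a.s. Let $a\to\infty$. ∎

*Proof of Theorem 2.1.* Fix a sample path on which the conclusion of Lemma 2.3 holds and
$$\phi(\{Q(\pm1,u_k):1\le k\le n\})\to\theta(\pm1).\tag{2.20}$$
Such paths have probability one, by (2.3) and the $L^1$ convergence of empirical distribution functions. Note that $\theta(-1)<0<\theta(1)$. Lemma 2.3 and (2.8) give
$$x_{n+1}-x_n=o(s_n).\tag{2.21}$$

We show below that
$$\frac1n\sum_{k=1}^n|x_k-x_n|=o(s_n)\tag{2.22}$$
and that
$$\sup_ns_n<\infty.\tag{2.23}$$
By Lemma 2.3 and (2.8), these imply $x_{n+1}=x_n-\theta(x_n)+o(1)$. Then (2.21) gives $\theta(x_n)\to0$, and (2.1) gives $x_n\to0$.

*Proof of (2.22).* Let $n_j\to\infty$ and $\sigma_j=s_{n_j}$. For $0<t\le1$ and $|X|\le1$ define
$$\xi_j(t)=x_{\lceil n_jt\rceil}/\sigma_j,\qquad\Psi_j(X)=\Psi(\sigma_jX)/\sigma_j,\qquad\eta_j(t)=\Psi_j(\xi_j(tU)).$$

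Each $\Psi_j$ vanishes at $\delta_0$ and satisfies (2.8) and (2.9) with the same constants. It also satisfies (2.10a), (2.10c) or (2.11), according to the case. In (2.11) the function $\chi$ is replaced by $\chi(\sigma_j\,\cdot)/\sigma_j$, which is $\kappa$-Lipschitz and vanishes at $0$.

The distributions on $[-1,1]$ form a compact space in the $L^1$ Wasserstein distance. By the Arzelà–Ascoli theorem, the $\Psi_j$ converge uniformly along a subsequence, and so do the rescaled $\chi$'s when they are needed. The listed properties pass to the limit $\Psi_\infty$, which is therefore admissible.

By (2.8), $|\eta_j|\le C$ and $|\eta_j(t')-\eta_j(t)|\le2C(t'-t)/t'$ for $t<t'$. Together with Lemma 2.3, this shows that $\xi_j-\eta_j\to0$ uniformly on compact subsets of $(0,1]$. Along a further subsequence, $\xi_j$ converges uniformly on such sets to a continuous $\xi$, and bounded convergence gives $\xi(t)=\Psi_\infty(\xi(tU))$.

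By Lemma 2.2, $\xi$ is constant. Hence $\int_0^1|\xi_j(t)-\xi_j(1)|\,dt\to0$ along this subsequence. Since $\{n_j\}$ was arbitrary, (2.22) follows.

*Proof of (2.23).* Suppose $s_n\to\infty$. By symmetry we may assume that $x_N=s_N$ for infinitely many $N$. For such an $N$, taken large, put $b=s_N/2$ and let $r$ be the last index before $N$ with $x_r\le b$. As $N\to\infty$ we have $r\to\infty$, because $x_{r+1}>b$. By (2.21), $x_r=b+o(b)$.

Put $\zeta_k=\max\{x_k-b,\ \kappa(b-x_k)\}$. Then $\zeta_k=x_k-b$ for $r<k\le N$, and (2.22) gives $r^{-1}\sum_{k\le r}\zeta_k=o(b)$.

We now compare with samples taken at a fixed level, as Hanson and Russo do. Once $b\ge1$, (2.7) and (1.3) give
$$z_k\le g(b,u_k)+\zeta_k\le b-Q(1,u_k)+\zeta_k.$$
By (2.20), if $N$ is large then $\psi(\{-Q(1,u_k):k\le n\})<0$ for all $n\ge r$. So (2.5) and (2.6) give
$$\zeta_{n+1}\le c+\frac Cn\sum_{k=1}^n(\zeta_k-c)^+\quad\text{for }r\le n<N,\ c\ge0.$$
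Thus $\zeta(t)=\zeta_{\lceil t\rceil}$ satisfies (2.12) with $T=N$ and with $2C$ in place of $C$. Lemma 2.1 gives $b=\zeta_N=o(b)$, a contradiction. ∎

*Proof of Corollary to Theorem 2.1.* If $R\le m$, then $y_x-Rx$ is stochastically nonincreasing in $x$. If the errors are i.i.d., the distributions of the variables $y_x-Rx$ are translates of one another. In both cases (2.4b) holds. In iii), either $R\le m$ or (2.4a) holds. ∎

## 3. The quantile case.

Quantiles do not satisfy (2.3). On a compact design interval, smoothness of the distributions can be used instead, and no moments are needed.

Let $x$ range over $J=[A,B]$, and let $\phi$ be defined on all distributions. Assume that

(3.1) for some $\eta\in(0,\frac12)$ and all $F$ and $G$,
$$\phi(G)-\phi(F)\le\sup_{\eta\le u\le1-\eta}[G^{-1}(u)-F^{-1}(u)];$$

(3.2) $F_x$ has a density $f_x(y)$ that is positive and continuous in $(x,y)$ on $J\times(-\infty,\infty)$.

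Condition (3.1) implies (2.2). The *truncated* $\phi$-process starts with $x_1,\dots,x_{n_0}$ in $J$ and replaces the right side of (1.2) by the nearest point of $J$.

**THEOREM 3.1.** Assume (3.1) and (3.2). Assume also (1.3), (2.1) and one of (2.4a), (2.4b), (2.4c), with $x$ restricted to $J$. Then the truncated $\phi$-process satisfies $x_n\to x_\phi$ a.s.

**Example 3.1.** The dosage problem with a safety constraint in Example 2.1 of Hanson and Russo (1986) uses a functional of the form
$$\phi(F)=\max\{F^{-1}(0.1)-a,\ F^{-1}(0.95)-b\}.$$
This satisfies (3.1), and it is quasi-convex under mixing because each quantile is. Under (1.3), (2.1) and (3.2), the truncated process therefore converges for every $R>0$.

*Proof of Theorem 3.1.* Normalize and define $\Psi$ as in Section 2. Then $\Psi(\nu)=-\phi(G_\nu)$, where $G_\nu(v)=\int F_x(v+x)\,\nu(dx)$.

Choose a compact interval $I$ such that every $G_\nu$ is below $\eta/2$ at its left endpoint and above $1-\eta/2$ at its right endpoint. On $I$, enlarged by $\kappa(B-A)$ at each end, the densities of all the $G_\nu$ lie between two constants $0<f_0\le f_1$.

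Let $X$ and $X'$ have distributions $\nu$ and $\nu'$ on $J$. By (2.7),
$$\sup_I|G_\nu-G_{\nu'}|\le\kappa f_1E|X-X'|.$$
The quantiles of $G_\nu$ and $G_{\nu'}$ of orders in $[\eta,1-\eta]$ lie in $I$. So (3.1) gives (2.8) with $C=\kappa f_1/f_0$.

Inequality (2.9), and the implications from (2.4a) and (2.4c), hold as before. Under (2.4b), condition (2.10b) holds with $\chi(x)=E\arctan g(x,U)$. Let $\Psi^*(\nu)$ be the point of $J$ nearest to $\Psi(\nu)$. Truncation is nondecreasing and $1$-Lipschitz, and $\omega\ge0$, so $\Psi^*$ is admissible on $J$.

Let $\mu_n$ be the empirical distribution of $x_1,\dots,x_n$, and let $\hat G_n$ be the empirical distribution function of $y_k-x_k$, $k\le n$. By Azuma's inequality, $\hat G_n(v)-G_{\mu_n}(v)\to0$ a.s. for each $v$. Monotonicity and the bound $f_1$ then give
$$\varepsilon_n=\sup_I|\hat G_n-G_{\mu_n}|\to0\quad\text{a.s.}$$
Once $\varepsilon_n<\eta/2$, the quantiles of $\hat G_n$ and $G_{\mu_n}$ of orders in $[\eta,1-\eta]$ differ by at most $\varepsilon_n/f_0$. Hence $x_{n+1}=\Psi^*(\mu_n)+o(1)$ a.s., and so $x_{n+1}-x_n\to0$.

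The proof of (2.22) now applies on $J$, with $\sigma_j=1$ and $\Psi_j=\Psi^*$. It gives $n^{-1}\sum_{k\le n}|x_k-x_n|\to0$, and therefore $\Psi^*(\delta_{x_n})-x_n\to0$. Finally, $\Psi^*(\delta_x)$ is the point of $J$ nearest to $x-\theta(x)$. It is continuous in $x$ and equals $x$ only at $x=0$. ∎

## 4. A counterexample.

By the Corollary to Theorem 2.1, any finite $M$ is allowed when $m\ge R$. No smaller multiple of $R$ has this property.

**THEOREM 4.1.** Let $R>0$ and $0<\varepsilon<1$. There are a functional $\phi$, a family $\{F_x\}$ of finitely supported distributions, and nonrandom $n_0,x_1,\dots,x_{n_0}$ such that (2.1), (2.2) and (2.3) hold with $\alpha=0$, (1.3) holds with $m=(1-\varepsilon)R$ and some finite $M$, and
$$P\{\liminf x_n\le-\tfrac12\ \text{ and }\ \limsup x_n\ge\tfrac12\}\ge1-\varepsilon.$$

*Proof.* We may take $R=1$. We construct an oscillating differential equation, realize it by a functional and a family, and show that the process follows it. The last step uses a standard idea; see Benaïm (1999).

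The state is $w=(p,c_0,c_1,c_2,c_3)$, with the indices $0,\dots,3$ read modulo $4$. The $c_k$ act as decaying clocks, each of which refills the next before it runs out.

Let $\gamma$ be continuous, equal to $1$ on $(-\infty,1]$, equal to $0$ on $[1.1,\infty)$, and linear in between. Let $\rho(c)=\min\{(c-2)^+,41\}$. Choose nonnegative Lipschitz functions $b_k$ with $\int b_k(p)(1-p)^{-1}dp=40$, in the following order.

- Take $b_2=b_3$ supported in $[\frac14,\frac12]$, and put $H=41\max b_2$.
- Take $b_0=b_1$ supported in a subinterval of $[\frac14,\frac12]$ of length $1/(24H)$, and put $H'=41\max b_0$.

Both $H$ and $H'$ exceed $41$. Define
$$\Gamma(w)=2\max_{k=0,2}\min\{\gamma(c_k),\,1-\gamma(c_{k+1})\}-1,$$
$$\Phi(w)=\Gamma(w)+\tau\sum_{k=0}^3(-1)^kb_k\big((-1)^kp\big)\rho(c_{k-1}).\tag{4.1}$$
Here $\tau>0$ is so small that $\Phi$ is $(\varepsilon/2)$-Lipschitz in $p$. The function $\Phi$ is bounded and Lipschitz. It is nonincreasing in $c_0$ and $c_2$, and nondecreasing in $c_1$ and $c_3$.

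Let $v=(v_*,v_0,v_1,v_2,v_3)$, where $v_*(x)=\max\{-1,\min\{x,1\}\}$,
$$v_2(x)=\min\Big\{\Big(\frac{x-1}\tau\Big)^+,H\Big\},\qquad v_0(x)=\min\Big\{\Big(\frac{x-1}\tau-H\Big)^+,H'\Big\},$$
$v_1(x)=v_0(-x)$ and $v_3(x)=v_2(-x)$. The equation
$$w'=v(\Phi(w))-w\tag{4.2}$$
has a Lipschitz right side and leaves $S=[-1,1]\times[0,H']^2\times[0,H]^2$ invariant. Let
$$S_k=\{w\in S:\ 16\le c_{k-1}\le41,\ \ c_j\le1\text{ for }j\ne k-1,\ \ (-1)^kp\le0\}.$$
We claim the following.

(4.3) On $S_k$ we have $\Phi=(-1)^k$. A solution of (4.2) with $w(0)\in S_k$ lies in the interior of $S_{k+1}$, relative to $S$, at the time $t_2=\log(c_{k-1}(0)/0.99)$.

*Proof of (4.3).* Write $\pi=(-1)^kp$. Suppose that

(4.4) $c_{k-1}\ge1.1$, $c_{k+1}\le1$, $c_{k+2}\le1$, and either $\pi\ge0$ or $c_k\le1$.

Then $\Gamma=(-1)^k$, and only the $k$-th term of the sum in (4.1) can be nonzero. So
$$\Phi=(-1)^k[1+\tau b_k(\pi)\rho(c_{k-1})].\tag{4.5}$$
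This proves the first assertion.

Put $c=c_{k-1}(0)$ and $t_1=\log(c/1.1)$. On $[0,t_1]$ define
$$\pi(t)=1-(1-\pi(0))e^{-t},\qquad r(t)=b_k(\pi(t))\,\rho(ce^{-t}),\qquad x(t)=(-1)^k(1+\tau r(t)).$$
Let $w$ solve $w'=v(x(t))-w$ from the given initial point. Then $(-1)^kp(t)=\pi(t)$, $c_{k-1}(t)=ce^{-t}$ and $c_{k+1}(t)\le e^{-t}$.

When $r(t)\ne0$ we have $\frac43\le e^t\le4$. At such times $4\le ce^{-t}\le41$, so $\rho(ce^{-t})$ lies between $\frac12ce^{-t}$ and $ce^{-t}$. Since $dt=d\pi/(1-\pi)$ and $e^{t_1}>4$,
$$20c\le\int_0^{t_1}e^tr(t)\,dt\le40c.$$

For every $k$ we have $v_k(x(t))+v_{k+2}(x(t))=r(t)$. If $k$ is $2$ or $3$, then $r\le H$ and $v_{k+2}(x(t))=0$. If $k$ is $0$ or $1$, then $v_{k+2}\le H$, and $r\neq0$ for a time of at most $1/(12H)$. In both cases
$$\int_0^{t_1}e^tv_{k+2}(x(t))\,dt\le\tfrac13.$$
Since $r=0$ until $e^t=\frac43$, it follows that $c_{k+2}\le1$ on $[0,t_1]$. It also follows that
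$$20c-\tfrac13\le e^{t_1}c_k(t_1)\le40c+1.\tag{4.6}$$
Moreover $c_k\le1$ as long as $\pi\le\frac14$. Thus (4.4) holds throughout $[0,t_1]$. By (4.5), $\Phi(w(t))=x(t)$, so $w$ is the solution of (4.2) there.

Now $\pi(t_1)\ge1-2.2/16$, $t_2-t_1<\frac19$ and $|p'|\le2$. So $\pi>\frac12$ on $[t_1,t_2]$. On this interval $|\Phi|=|\Gamma|\le1$, and all four clocks decay at rate one. At time $t_2$, therefore, $c_{k-1}=0.99$, $c_{k+1}<1$, $c_{k+2}<1$ and $(-1)^{k+1}p<0$, while (4.6) gives $16<c_k<41$. This proves (4.3).

*The functional and the family.* Define $N$ on $\mathbb R^5$ by
$$N(-p,-c_0,c_1,-c_2,c_3)=\Phi(w)-\varepsilon p/2.$$
Then $N$ is nondecreasing in each argument. Let $\Lambda$ be twice its Lipschitz constant in the maximum norm, and put
$$(g_1,\dots,g_7)=(-\Lambda v_*,\,-\Lambda v_0,\,\Lambda v_1,\,-\Lambda v_2,\,\Lambda v_3,\,\varepsilon v_*,\,0),$$
$$f(a_1,\dots,a_7)=\frac{a_6+a_7}2+N\Big(\frac{a_1-a_7}\Lambda,\dots,\frac{a_5-a_7}\Lambda\Big).$$
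The function $f$ is nondecreasing in each argument, and adding a constant to all its arguments adds that constant to $f$. The $g_i$ are bounded and Lipschitz, with slopes at most $\varepsilon$.

Take $T>2\max_i\sup|g_i|$. Let $F_x$ give mass $\frac17$ to each of the points $x-iT-g_i(x)$, $i=1,\dots,7$. These seven curves never cross, so (1.3) holds with $m=1-\varepsilon$. Define
$$a_i(Z)=7\int_{(i-1)/7}^{i/7}F_Z^{-1}(u)\,du-iT,\qquad\psi(Z)=f(a_1(Z),\dots,a_7(Z)),$$
and $\phi(Y)=-\psi(-Y)$. Then (2.2) holds, and (2.3) holds with $C_\phi=7$. Since $\theta$ is continuous with slope at least $1-\varepsilon$, (2.1) holds as well. Finally, $a_i(g(X,U))=Eg_i(X)$, so
$$\Psi(X)=\Phi(Ev(X)).$$

*The process.* Put $w_n=n^{-1}\sum_{k\le n}v(x_k)$, which lies in $S$, and put $d_n=x_{n+1}-\Phi(w_n)$. Take $x_1=\dots=x_{n_0}=-1-20\tau$. Then $w_{n_0}=(-1,0,0,0,20)\in S_0$.

The function $\Delta_n$ vanishes outside $[0,8T]$. So (2.17), (2.18) and Markov's inequality show that, for each $\delta>0$ and all large $n_0$,
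$$P\{\sup\nolimits_{n\ge n_0}|d_n|\le\delta\}\ge1-\varepsilon.$$
On this event the recursion
$$w_{n+1}=w_n+\frac{v(\Phi(w_n)+d_n)-w_n}{n+1}$$
is a perturbed Euler scheme for (4.2).

Let $n\ge n_0$, and let $w(\cdot)$ solve (4.2) with $w(0)=w_n$. By Gronwall's inequality there is a constant $C_1$, independent of $n$, $n_0$ and $\delta$, such that
$$|w_{n'}-w(t)|\le C_1(\delta+1/n_0)\quad\text{whenever }t=\sum_{n<j\le n'}1/j\le4.$$
In (4.3) we have $2<t_2<3.8$. As $w(0)$ ranges over $S_k$, the points $w(t_2)$ form a compact subset of the relative interior of $S_{k+1}$. Hence, if $\delta<\frac12$ is small and $n_0$ is large, $w_n\in S_k$ implies $w_{n'}\in S_{k+1}$ for some $n'>n$.

So $w_n$ visits every $S_k$ infinitely often. At each visit to $S_k$ we have $|x_{n+1}-(-1)^k|\le\delta$. ∎

## 5. Remarks.

The construction in Section 4 also shows that the slope condition (4.11) in Theorem 4.1 of Hanson and Russo (1986) cannot be replaced by an arbitrary finite bound, even when every functional is the mean. In their vector model, let the observation at $x$ be the nonrandom vector with components $x-g_i(x)$. Combine the means by $a\mapsto-f(-a)$, and put the truncation point below $\inf\Phi$. The resulting process is the one above with $d_n=0$.

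Condition (2.4c) is one half of the semi-convexity condition (4.12a) of that paper, where it is used together with a slope bound below $2R$. For a single functional, under the regularity of Section 2 or Section 3, one half suffices with any finite slope bound.

Let $c^*$ be the supremum of the constants $c$ such that (1.3), (2.1), (2.2), (2.3), $m>0$ and $M<cR$ together imply almost sure convergence. Theorems 2.1 and 4.1 show that
$$\tfrac12(3+\sqrt5)\le c^*<\infty.$$
We have not determined $c^*$, and we do not know whether $m>0$ can be removed from (2.4a). Rates of convergence are not addressed here.
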